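# Limit Cycles of Block-Iterative EMML Under Feedback Can Shadow Any Sequence of Solutions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Byrne's feedback method treats inconsistent data by running a block-iterative algorithm to its limit cycle, reading new data from that cycle, and restarting. For block-iterative EMML he conjectured that the data converge to consistent data and that the limit cycles converge to one image. He proved the first assertion for matrices of full row rank and the second for invertible matrices. We show that the second can fail with a single additional column, and that the images can then behave almost arbitrarily. Given $d\ge1$, $N\ge3$ and $\delta>0$, we construct a normalized system with $N$ blocks and full row rank whose nonnegative solutions form a $d$-dimensional cube. For every sequence in this cube there are nearly consistent initial data for which all the limit cycles exist, the data converge geometrically, and the $k$th cycle lies within $\delta$ of the $k$th term. Averaging the cycles therefore does not restore convergence. For a second system, the images alternate between the two ends of the solution segment for an open set of data. Both results hold whether each run starts from a fixed image or from the preceding cycle.**

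***Index Terms*—EMML, feedback, limit cycles, tomography.**

## I. Introduction and Background

Block-iterative (BI) methods, such as ordered subsets EM [3] and the block-iterative expectation maximization maximum likelihood algorithm (BI-EMML) [2], seek a nonnegative solution of $y=Px$ using one subset of the equations at a time. When noise makes the equations inconsistent, they typically approach a limit cycle (LC) of several images. Byrne [1] proposed to recover one image by feedback. The projections of the LC replace the data, the algorithm is run again, and the process is repeated. This produces data $y^k$ and cycles $\mathrm{LC}(k)$.

For the algebraic reconstruction technique (ART) with a unique least squares solution, he showed that the running means of the cycles converge to that solution. For BI-EMML, taking the existence of the cycles as given, he conjectured [1, Sec. V] that

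- i) $y^k$ tends to a limit $y^\infty$;
- ii) $y^\infty=Px$ has a nonnegative solution;
- iii) the cycles $\mathrm{LC}(k)$ converge to such a solution.

He proved i) and ii) for $P$ of full row rank, and iii) for invertible $P$, and he expected that these restrictions could be removed. We know of no published progress since.

We show that the restriction on iii) cannot be removed, even within the class of matrices of full row rank. Up to a tolerance fixed in advance, a single matrix can produce every sequence of solutions. We prove that all the cycles in our examples exist, so the failure is due to the feedback itself.

The closest earlier example is that of Cominetti, Roshchina and Williamson [5]. They disproved De Pierro's conjecture by making the cycles of underrelaxed projections oscillate along a solution segment as the relaxation vanishes. Their oscillation is built into a convex set with infinitely many faces; for linear equations those cycles converge [4]. See [6] for a survey. Here the system is finite and linear, the step is fixed, and the itinerary is encoded in the data.

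Two ideas come from other areas. Second-order terms are known to move an iteration slowly along a manifold of solutions in gradient descent with label noise [7], [8]. The coding of orbits by sequences of roots follows the anti-integrable method of Aubry and Abramovici [9].

## II. Overview

Section III defines the algorithm and extends Byrne's argument for i) and ii). Under a mild condition, the cycles shrink and approach the *set* of solutions of the limiting system. Section IV contains the main results, Theorems 2 and 3, which show how little more can be said.

Section V describes the method. We introduce a class of low-dimensional rational maps and show that each can be simulated by feedback for a suitable matrix. The examples are obtained by choosing two such maps. All proofs are in the Appendices.

## III. The BI-EMML Algorithm with Feedback

Let $P\ge0$ be an $I$ by $J$ matrix with no zero row or column, and let $y>0$. The rows are partitioned into blocks $S_1,\dots,S_N$, and $\sum^n$ denotes summation over $i\in S_n$. We assume $s_{nj}=\sum^nP_{ij}\le1$. The step for block $n$ takes $z$ to $z'$, where

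$$z_j'=z_j\,\varphi_{nj}(r),\qquad \varphi_{nj}(r)=1-s_{nj}+{\sum}^nP_{ij}r_i,\qquad r_i=\frac{y_i}{(Pz)_i}. \tag{1}$$

A *sweep* applies blocks $1,\dots,N$ in order. In the rescaled algorithm of [1], $\max_js_{nj}=1$ for every $n$.

Let $\mathrm{KL}(a,b)=\sum_j[a_j\log(a_j/b_j)+b_j-a_j]$. If $x\ge0$ and $Px=y$, concavity of the logarithm gives Byrne's inequality

$$\mathrm{KL}(x,z)-\mathrm{KL}(x,z')\ge{\sum}^n\mathrm{KL}(y_i,(Pz)_i). \tag{2}$$

So on consistent data, from a start with $\mathrm{KL}(x,z)$ finite, the iterates are bounded, $r_i\to1$, and $Pz\to y$.

We say that $\mathrm{LC}(k)=\{z^{k,1},\dots,z^{k,N}=z^{k,0}\}$ *exists* if, in the run with data $y^k$, the iterates following block $n$ converge to $z^{k,n}$ for each $n$. Feedback then sets

$$y_i^{k+1}=(Pz^{k,n-1})_i,\qquad i\in S_n. \tag{3}$$

Even i) needs a hypothesis. For $P=(1,1)^T$ with two blocks, feedback exchanges the two data values forever. The following condition excludes this behavior.

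*Condition C:* If $P^T\mu=0$, and $\mu_i=\sum_{i'\in S_n}P_{i'j}\mu_{i'}$ whenever $i\in S_n$ and $P_{ij}>0$, then $\mu=0$.

Condition C holds if $P$ has full row rank. It also holds if every row $i\in S_n$ has a positive entry in a column with $s_{nj}<1$, since then $\mu_i=s_{nj}\mu_i$.

*Theorem 1:* Assume Condition C, that every run starts from a positive vector, and that every $\mathrm{LC}(k)$ exists. Then i) and ii) hold. The diameter of $\mathrm{LC}(k)$ and its distance from $\{x\ge0:Px=y^\infty\}$ tend to zero. In particular, iii) holds if this set is a single point.

## IV. The Examples

Write $|\cdot|$ for the maximum norm and $Q=[0,1]^d$. We call $P$, its blocks, and a vector $\bar y>0$ a *$d$-cube system* if the following hold.

- $P$ has rank $I$ and $J=I+d$ columns.
- Every column sums to one, and $\max_js_{nj}=1$ for every $n$.
- The nonnegative solutions of $Pz=\bar y$ are the vectors $z(t)$, $t\in Q$. Here $z(t)$ is affine in $t$, its first $d$ entries are $t$, and $|z(t)-z(t')|=|t-t'|$.

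Both normalizations of [1] hold, so the plain and rescaled algorithms coincide. In the next two theorems the first run starts from $z^0$. Each later run may start from $z^0$ or from any vector of the preceding cycle, and the cycles do not depend on these choices.

*Theorem 2:* For every $d\ge1$, $N\ge3$ and $\delta>0$ there is a $d$-cube system with $N$ blocks that has the following property. Let $z^0>0$, and let $x^0,x^1,\dots$ be any sequence of nonnegative solutions of $Px=\bar y$. Then there are data $y^0>0$, arbitrarily close to $\bar y$, such that every $\mathrm{LC}(k)$ exists, $y^k\to\bar y$ geometrically, and

$$|z^{k,n}-x^k|\le\delta\qquad\text{for all }k\text{ and }n.$$

With $d=1$ and $\delta<1/2$, this shows that Byrne's result on iii) for $J=I$ does not extend to $J=I+1$. Letting $x^k$ stay at the two endpoints in turn, for runs of rapidly increasing length, also makes the means $K^{-1}\sum_{k<K}z^{k,n}$ diverge. Thus the averaging that succeeds for ART fails for BI-EMML.

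The data in Theorem 2 are specially chosen. Nonconvergence can also be stable under perturbation of the data.

*Theorem 3:* For every $N\ge3$ and $\delta>0$ there is a 1-cube system with $N$ blocks that has the following property. For every $z^0>0$ there is an open set $\mathcal O$ of positive data, with $\bar y$ in its closure, such that for $y^0\in\mathcal O$ every $\mathrm{LC}(k)$ exists, $y^k$ converges geometrically, and

$$|z^{k,n}-z(0)|\le\delta\ \ (k\text{ even}),\qquad |z^{k,n}-z(1)|\le\delta\ \ (k\text{ odd}).$$

If the $\nu y_i^0$ are independent Poisson counts with means $\nu\bar y_i$, then $\liminf_{\nu\to\infty}\Pr(y^0\in\mathcal O)>0$.

## V. Simulation of Rational Maps by Feedback

The mechanism is as follows. Suppose that the data have an inconsistency of size $\varepsilon$ and direction $\theta$. The first-order terms of (1) bring the iterates near the solution set. The second-order terms then move them along it, at speed $\varepsilon^2$, to a point determined by $\theta$. Feedback reduces $\varepsilon$, but it also changes $\theta$. The image can therefore move a long way at each restart, however small $\varepsilon$ has become.

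A *model* consists of

- a number $c$ with $0<c<1/(27m^2)$;
- a lower triangular $m$ by $m$ matrix $A(t)$, affine in $t\in Q$, whose diagonal entries are constants in $[0,1]$;
- quadratic forms $H=(H_1,\dots,H_d)$ on $\mathbb R^m$.

Coordinates in $\mathbb R^m$ are numbered from zero. Put

$$\lambda(t,\theta)=(\mathrm{Id}-cA(t))^{-1}\theta,\qquad \Gamma(t,\theta)=H(\lambda(t,\theta)).$$

A compact set $\Theta\subset\{\theta:\theta_0=\pm1\}$ is *admissible* if

- a) the Jacobian $\partial_t\Gamma$ has positive definite symmetric part on $Q\times\Theta$;
- b) for each $\theta\in\Theta$, $\Gamma(\cdot,\theta)$ has a zero $\tau(\theta)$ in the interior of $Q$;
- c) there is a vector $\ell$ with $\ell^T\lambda(t,\theta)<0$ on $Q\times\Theta$.

By a), the zero is unique. The *model map* is

$$\Phi(\theta)=\theta-\lambda(\tau(\theta),\theta)=-cA(\tau(\theta))\,\lambda(\tau(\theta),\theta). \tag{4}$$

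Conditions a) and b) will give an attracting cycle. Condition c) will let us add columns that make the row rank full but vanish in every cycle.

*Proposition 1:* Given a model, an admissible $\Theta$, $N\ge3$ and $\delta>0$, there are a $d$-cube system with $N$ blocks, a subspace $\mathcal R$ containing $\bar y$, and a one-to-one linear map $T$ with $\mathbb R^I=\mathcal R\oplus T\mathbb R^m$, having the following property. For every $z^0>0$ there are $r,C>0$ such that, for all data

$$y=b+\varepsilon T\theta,\qquad b\in\mathcal R,\quad |b-\bar y|\le r,\quad 0<\varepsilon\le r,\quad\theta\in\Theta, \tag{5}$$

the following hold.

1. The run from $z^0$ has an LC, whose vectors lie within $\delta$ of $z(\tau(\theta))$. The same LC is reached from any vector of the LC belonging to any other data of the form (5).
2. The new data $y'=b'+\varepsilon T\theta'$, with $b'\in\mathcal R$, depend continuously on $y$. They satisfy $|b'-b|\le C\varepsilon$ and $|\theta'-\Phi(\theta)|\le\delta$.

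Appendix B constructs the matrix, and Appendix C proves the two assertions. Appendix D gives the models for Theorems 2 and 3.

## VI. Conclusions

When the cycles exist and Condition C holds, feedback for BI-EMML makes the data consistent in the limit and drives the cycles to the solution set. It need not select an image in that set. Up to a prescribed tolerance, the cycles for one matrix can follow every sequence of solutions, and neither averaging nor restarting from the last cycle prevents this.

Our matrices are constructed for the purpose and depend on the tolerance. We make no claim about particular scanner geometries, or about runs stopped before reaching their cycles. The construction does not cover two blocks, or the case in which every block is a single row.

## Appendix A

*Proof of Theorem 1:* We start from the estimates of [1, App. C] and then examine equality in Jensen's inequality.

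Fix $k$ with $y^k>0$. The inner iterates are positive and bounded, so the factors $\varphi_{nj}$ are bounded away from zero. If $y_i^{k+1}=0$, then one factor tends to infinity for any $j$ with $P_{ij}>0$, contradicting boundedness. So $y^{k+1}>0$. With $r_i^k=y_i^k/y_i^{k+1}$, boundedness and concavity give

$$(P^T\log r^k)_j\le\sum_n\log\varphi_{nj}(r^k)\le0. \tag{A1}$$

Step $n$ of the cycle changes $\sum_jz_j$ by $\sum^n(y_i^k-y_i^{k+1})$, so $\sum_iy_i^k$ is independent of $k$. By (A1), $P^T\log y^k$ is nondecreasing. It is bounded above, so it converges, and the $y_i^k$ stay away from zero. It also follows that $\mathrm{KL}(Px,y^k)$ is nonincreasing for every $x\ge0$.

Let $\mu$ be a cluster point of the bounded sequence $\log r^k$. Then $P^T\mu=0$, and (A1) forces $\log\varphi_{nj}(e^\mu)=\sum^nP_{ij}\mu_i$ for all $n$ and $j$. By strict concavity, $\mu$ satisfies the hypothesis of Condition C. Hence $r^k\to1$.

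The cycles are uniformly bounded, because $P_{ij}z_j^{k,n-1}\le y_i^{k+1}$ for $i\in S_n$ and the factors are bounded. Their diameters therefore tend to zero, and $y^k-Pz^{k,0}\to0$. If $z^*$ is a cluster point of $z^{k,0}$, then $\mathrm{KL}(Pz^*,y^k)$ is nonincreasing and tends to zero along a subsequence. So $y^k\to Pz^*$. This holds for every cluster point $z^*$, and the theorem follows. ∎

## Appendix B

We construct the matrix of Proposition 1.

*Step 1: Scaling the model.* Write $A(t)=A_0+A_1(t)$, with $A_0$ diagonal and $A_1$ strictly lower triangular. Identify $H_\alpha$ with its symmetric matrix. For small $h>0$ put $\Delta=\mathrm{diag}(1,h^2,\dots,h^{2m-2})$, $Z(t)=\Delta A_1(t)\Delta^{-1}$, and

$$M(t)=A_0+h\,\mathrm{Id}+Z(t)-Z(t)^T+h^{4m}\sum_\alpha t_\alpha\Delta^{-1}H_\alpha\Delta^{-1}.$$

Coefficient by coefficient in $t$, we have

$$M=A_0+h\,\mathrm{Id}+O(h^2),\qquad A_h:=\Delta^{-1}M\Delta=A+O(h).$$

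Since $Z-Z^T$ is skew,

$$(\Delta\lambda)^T\,\partial_{t_\alpha}M\,(\Delta\lambda)=h^{4m}H_\alpha(\lambda). \tag{B1}$$

Define $\lambda_h,\Gamma_h,\tau_h,\Phi_h$ using $A_h$ in place of $A$. Conditions a) and c) persist for small $h$, by compactness. So does b): on a small sphere about $\tau(\theta)$ the quantity $(t-\tau(\theta))^T\Gamma$ is positive, uniformly in $\theta$, and so $\Gamma_h$ has a zero inside the sphere. This also shows that $\tau_h\to\tau$ and $\Phi_h\to\Phi$ uniformly. Fix $h$ so small that both errors are below $\delta/2$ and the requirements of Step 2 hold.

*Step 2: The pixels.* Let $e_l$ denote the unit vectors of $\mathbb R^m$, and put $\vartheta=h/(16m)$. We define a vector $x(t)$ of intensities with three kinds of entries.

First come $2d$ *display* pixels, with intensities $t_\alpha$ and $1-t_\alpha$. Next come $3m$ *private* pixels $(l,n)$, $n=1,2,3$, with intensity one. Finally there are *pair* pixels $(f,g)$:

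| pair $(f,g)$ | intensity of each pixel |
|---|---|
| $\pm(e_{l'},e_l)$, $l\ne l'$ | $\vartheta-M_{ll'}(t)/4$ |
| $\pm(e_{l'},-e_l)$, $l\ne l'$ | $\vartheta+M_{ll'}(t)/4$ |
| $\pm(e_l,0)$ and $\pm(0,e_l)$ | $[M_{ll}(t)-8(m-1)\vartheta]/4$ |
| $(0,0)$ | $2m$ minus the sum of the above |

The first three lines sum to at most $\operatorname{tr}M<2m$. For small $h$ all pair intensities are therefore positive on $Q$. Their derivatives are $O(h^2)$, so $|x(t)-x(t')|=|t-t'|$. Direct addition gives

$$\sum_{(f,g)}x_{(f,g)}(t)\,(ff^T+gg^T-gf^T)=M(t). \tag{B2}$$

Write $x(t)=x(0)+Vt$. The total intensity is constant, so $V^T\mathbf 1=0$.

*Step 3: The dependent rows.* Put $\gamma=3(2m+1)c/2$, so that $6m\gamma<1$. For each $l$ and $n=1,2,3$, place two rows $(l,n,\pm)$ in $S_n$. Their entry at the private pixel $(l,n)$ is $\gamma$. Their entry at the pair pixel $(f,g)$ is

$$\gamma(1\pm a^n_l),\qquad\text{where }(a^1,a^2,a^3)=(f,\ g-f,\ -g).$$

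All other entries are zero. These rows are nonnegative, and their column sums are less than one. Opposite pairs have equal intensity, so each row applied to $x(t)$ gives the constant $y_*=\gamma(2m+1)$.

Let $\mu$ be a linear relation among these rows. The private pixels give $\mu_{l,n,-}=-\mu_{l,n,+}$. The pairs $(e_l,0)$ and $(0,e_l)$ then show that $\mu_{l,n,+}$ does not depend on $n$. Conversely, every such $\mu$ is a relation, because $a^1+a^2+a^3=0$. Thus the relations form the range of the matrix $U$ whose row $(l,n,\pm)$ is $\pm(6y_*)^{-1/2}e_l^T$.

*Step 4: The remaining rows.* Let $p_j$ be one minus the present sum of column $j$. Then $p>0$ and $V^Tp=0$. The vector $p$ is outside the span of the present rows, since those vanish at the display pixels.

Choose a complement of that span in $\ker V^T$ that contains $p$. If the complement has dimension $d'$, it has a basis of vectors close to $p/d'$, hence positive, whose sum is $p$. Add these vectors to $S_1$ as rows. Then, for each $n\le N$, add a pixel of intensity one and a row in $S_n$ whose only nonzero entry is a one at that pixel.

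Call the resulting matrix $R$, and extend $U$ and $V$ by zeros. Put $\bar y=Rx(t)$, which is independent of $t$, and $\bar Y=\mathrm{diag}\,\bar y$. The columns of $R$ sum to one, and

$$\ker R=\operatorname{range}V,\qquad\ker R^T=\operatorname{range}U,\qquad U^T\bar YU=\mathrm{Id}.$$

Set $\mathcal R=\operatorname{range}R$ and $T=\bar YU\Delta$.

*Step 5: Identities.* For $x\ge0$ with $Rx>0$, put $Y=\mathrm{diag}(Rx)$ and $G=R\,\mathrm{diag}(x)R^T$. Let $L$ retain those entries $G_{ii'}$ for which $i$ lies in a later block than $i'$. Define

$$W=Y+L,\qquad B=U^TWU.$$

The block diagonal part of $G$ is symmetric and nonnegative, and its row sums are at most the diagonal entries of $Y$. By diagonal dominance,

$$W+W^T-G\succeq Y. \tag{B3}$$

Since $GU=0$, it follows that $B+B^T$ is positive definite.

Let $R_n$ be $R$ with the rows outside $S_n$ replaced by zeros. For $n\le3$, the row of $R_n^TU$ at a pair pixel is $\sqrt c\,(a^n)^T$. All other rows of the matrices $R_n^TU$ vanish. Because

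$$\sum_{n>n'}a^n(a^{n'})^T=gf^T-ff^T-gg^T,$$

equation (B2) gives, at $x=x(t)$,

$$U^TLU=-cM(t),\qquad B=\mathrm{Id}-cM(t),\qquad B^{-1}\Delta\theta=\Delta\lambda_h(t,\theta). \tag{B4}$$

With squares taken entrywise, define the *drift*

$$D(x,\theta)=\tfrac12V^T\sum_n\big(R_n^TUB(x)^{-1}\Delta\theta\big)^2.$$

Since $\sum_nR_n^TU=0$, we have $\frac12x^T\sum_n(R_n^TUw)^2=-w^TU^TL(x)Uw$ for every $w$. Put $x=x(t)$ and differentiate in $t$ with $w$ fixed. Then (B1) and (B4) give

$$D(x(t),\theta)=ch^{4m}\,\Gamma_h(t,\theta). \tag{B5}$$

*Step 6: Full row rank.* Put $\tilde\ell=\Delta^{-1}\ell$. By c) and (B4), $\tilde\ell^TB^{-1}\Delta\theta<0$ on $x(Q)\times\Theta$. Also $\tilde\ell^TB^{-1}\tilde\ell>0$ there. We can therefore choose a basis $E_1,\dots,E_m$ of $\mathbb R^m$ so close to $\tilde\ell$ that

$$E_j^TB^{-1}\Delta\theta<0,\qquad E_j^TB^{-1}E_{j'}>0\qquad\text{on }x(Q)\times\Theta,\text{ for all }j,j'. \tag{B6}$$

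These inequalities survive positive rescaling of the $E_j$. Shrink the $E_j$ until the vectors $\bar y+\bar YUE_j$ are positive. Normalize these vectors to have sum one, and let $\tilde R$ have them as its columns. The columns of $E=U^T\tilde R$ are positive multiples of the $E_j$, and we rename them $E_j$.

Set $P=[R\ \ \tilde R]$ and write $z=(x,\zeta)$. Since $E$ is invertible, $P$ has full row rank. Since $U^TPz=E\zeta$, its kernel has dimension $d$, and the nonnegative solutions of $Pz=\bar y$ are exactly $z(t)=(x(t),0)$, $t\in Q$. This is a $d$-cube system.

## Appendix C

We complete the proof of Proposition 1. The matrix is now fixed. The letters $C$ and $\kappa$ denote positive constants, independent of $b,\varepsilon,\theta$, whose values may change from line to line.

*Step 1: The selected solution.* For $b\in\mathcal R$ near $\bar y$, the polytope $\{x\ge0:Rx=b\}$ lies near $x(Q)$. On it, (B6) holds with a uniform margin. By (B5) and the persistence argument of Appendix B, the drift has a positive zero $x^*=x^*(b,\theta)$ in this polytope. This zero is continuous in $(b,\theta)$ and equals $x(\tau_h(\theta))$ when $b=\bar y$. The derivative $D'$ of $D$ along the columns of $V$ has uniformly positive definite symmetric part. Hence, on the polytope,

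$$v^TD(x^*+Vv,\theta)\ge\kappa|v|^2. \tag{C1}$$

Fix a closed ball of such vectors $b$. Let $K$ consist of $z^0$ and all $(x,0)$ with $x$ in a compact neighborhood, inside the open orthant, of the set of all $x^*$.

By (2), runs from $K$ with data $\bar y$ keep $x$ in a compact subset of the open orthant. Choose $k_1$ so that $\mathrm{KL}(x^*,x)<k_1-1$ on that subset, for every $x^*$. The estimates below are uniform on the set of $\hat x$ with $\mathrm{KL}(x^*,\hat x)\le k_1+2$, which is again a compact subset of the open orthant.

*Step 2: One sweep.* The map $x\mapsto(V^T\log x,Rx)$ is a diffeomorphism from the open orthant onto an open subset of $\mathbb R^d\times\mathcal R$. Indeed, two points with the same image satisfy $(x-x')^T(\log x-\log x')=0$, and the derivative is one-to-one for the same reason.

For $Rx$ near $b$, put $\sigma=V^T\log x$. Let $\hat x$ be the positive vector with $V^T\log\hat x=\sigma$ and $R\hat x=b$, and evaluate $G,W,B$ at $\hat x$. Put

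$$e=U^Ty=\varepsilon\Delta\theta,\qquad \psi=y-Pz-WUB^{-1}(e-E\zeta).$$

Then $U^T\psi=0$, so $\psi\in\mathcal R$, and $(\sigma,\psi,\zeta)$ are smooth coordinates for $z$.

On $\mathcal R$ use the norm $\|\psi\|^2=(W^{-1}\psi)^TG(W^{-1}\psi)$. It is definite: if it vanishes, then $\psi=WUw$ for some $w$, and $Bw=U^T\psi=0$. For $u=W^{-1}GW^{-1}\psi$, the usual Gauss–Seidel energy calculation gives

$$\|\psi-GW^{-1}\psi\|^2=\|\psi\|^2-u^T(W+W^T-G)u\le(1-\kappa)\|\psi\|^2. \tag{C2}$$

The inequality follows from (B3) and compactness, since $u\ne0$ when $\psi\ne0$.

Write $\zeta_+=\sum_j\zeta_j$ and $s=\varepsilon+\|\psi\|+\zeta_+$, so that $z=(\hat x,0)+O(s)$. Let $\rho_i=r_i-1$, where $r_i$ is the ratio in (1) at the moment when row $i$ is used. Block $n$ multiplies $z_j$ by $1+\sum^nP_{ij}\rho_i$. Hence $\rho=O(s)$ and $y-Pz=W\rho+O(s^2)$, that is,

$$\rho=UB^{-1}(e-E\zeta)+W^{-1}\psi+O(s^2). \tag{C3}$$

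Let primes denote values after the sweep. Since $V^TR^T=0$, the linear terms in the change of $\sigma$ cancel exactly. This leaves

$$\sigma'-\sigma=-\tfrac12V^T\sum_n(R_n^T\rho)^2+O(s^3). \tag{C4}$$

Both $\sigma$ and $\zeta$ change by $O(s^2)$, while $Pz'-Pz=G\rho+O(s^2)$. Therefore

$$\psi'=\psi-GW^{-1}\psi+O(s^2). \tag{C5}$$

Finally, $\zeta_j'=\zeta_j[1+(\tilde R^T\rho)_j+O(s^2)]$. For small $s$, (C3) and (B6) give

$$0\le\zeta_j'\le\zeta_j\,[1-\kappa(\varepsilon+\zeta_+)+C\|\psi\|]. \tag{C6}$$

*Step 3: Approach to $x^*$.* During a sweep the norm changes by a factor $1+O(s^2)$. For small $s$, (C2), (C5), (C6) and Young's inequality yield

$$\|\psi'\|^2\le(1-\kappa)\|\psi\|^2+C(\varepsilon^4+\zeta_+^4),\qquad \zeta_+'\le\zeta_+-\kappa(\varepsilon+\zeta_+)\zeta_++C\|\psi\|^2.$$

Put $F_1=\zeta_++C_1\|\psi\|^2$. For $C_1$ large and then $s$ small,

$$F_1'-F_1\le-\kappa(\varepsilon\zeta_++\zeta_+^2+\|\psi\|^2)+C\varepsilon^4. \tag{C7}$$

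Write $\hat x=x^*+Vv$ and $w=\|\psi\|+\zeta_+$. As a function of $\sigma$, the quantity $F_0=\mathrm{KL}(x^*,\hat x)$ has gradient $v$, and $F_0\le C|v|^2$. By (C3) and (C4),

$$\sigma'-\sigma=-\varepsilon^2D(\hat x,\theta)+O(\varepsilon w+w^2+\varepsilon^3).$$

So (C1) and Young's inequality give

$$F_0'-F_0\le-\kappa\varepsilon^2|v|^2+C(w^2+\varepsilon^4).$$

Put $F_2=F_0+C_2F_1$ with $C_2$ large. Combining the last estimate with (C7), we obtain

$$F_1'\le(1-\kappa\varepsilon)F_1+C\varepsilon^4,\qquad F_2'\le(1-\kappa\varepsilon^2)F_2+C\varepsilon^4. \tag{C8}$$

Fix $s_0>0$ so small that these estimates apply on the region $\{F_1\le s_0,\ F_2\le k_1+1\}$ for all small $\varepsilon$. By (C8), this region is invariant when $\varepsilon$ is small.

Every run from $K$ enters the region. For data $\bar y$ we have $Pz\to\bar y$ by (2). Hence $E\zeta\to0$, $\zeta\to0$ and $\psi\to0$, and both defining inequalities hold strictly after finitely many sweeps. By continuity and compactness of $K\times\Theta$, the same is true for the data (5) once $r$ is small.

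It follows from (C8) that eventually $F_1\le C\varepsilon^3$ and $F_2\le C\varepsilon^2$. With $\sigma^*=V^T\log x^*$, the pair $(\sigma,\psi)$ therefore eventually stays in the convex set

$$\Omega=\{|\sigma-\sigma^*|\le C_3\varepsilon,\ \ |\psi|\le C_3\varepsilon^{3/2}\},$$

where $C_3$ is a fixed constant. By (C6), $\zeta$ then tends to zero geometrically.

*Step 4: Existence and uniqueness of the cycle.* Consider the sweep map on $\Omega$, with $\zeta=0$. The remainders in (C3)–(C5) are smooth functions that vanish to the stated orders at $(\psi,e)=0$, for every $\sigma$. We may therefore differentiate the expansions. On $\Omega$ this gives

$$\partial_\sigma\sigma'=\mathrm{Id}-\varepsilon^2D'\Sigma+O(\varepsilon^{5/2}),\qquad\partial_\psi\sigma'=O(\varepsilon),$$

$$\partial_\sigma\psi'=O(\varepsilon^{3/2}),\qquad\partial_\psi\psi'=\mathrm{Id}-GW^{-1}+O(\varepsilon).$$

Here $\Sigma=(V^T\mathrm{diag}(x^*)^{-1}V)^{-1}$, and all matrices and norms are evaluated at $x^*$.

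In the norm $|u|_\Sigma=(u^T\Sigma u)^{1/2}$, the first derivative has norm at most $1-\kappa\varepsilon^2$, because $(\Sigma u)^TD'(\Sigma u)\ge\kappa|u|^2$. By (C2), the last derivative has norm at most $1-\kappa$. Give a tangent vector $(u_1,u_2)$ the norm $|u_1|_\Sigma+C_4\varepsilon\|u_2\|$. Its image then has norm at most

$$(1-\kappa\varepsilon^2+CC_4\varepsilon^{5/2})\,|u_1|_\Sigma+(C/C_4+1-\kappa)\,C_4\varepsilon\|u_2\|.$$

For $C_4$ large and then $\varepsilon$ small, the sweep map has Lipschitz constant less than one on $\Omega$.

The actual run follows this map with errors $O(\zeta_+)$, which are summable. Its successive differences are therefore summable, and it converges to the unique fixed point in $\Omega$. Thus the LC exists and is the same for all starts in $K$. Its vectors are $(x^*+O(\varepsilon),0)$. For small $r$ they lie in $K$ and within $\delta$ of $z(\tau(\theta))$. This proves assertion 1.

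If data of the form (5) converge to data of that form, any cluster point of the corresponding fixed points is a fixed point in the limiting $\Omega$. By uniqueness, the LC depends continuously on the data.

*Step 5: The new data.* On the cycle, $y_i'=y_i/(1+\rho_i)$ and

$$\rho=\varepsilon UB(x^*)^{-1}\Delta\theta+O(\varepsilon^{3/2}).$$

Hence $|b'-b|\le C\varepsilon$. As $r\to0$, the vector $\theta'=\varepsilon^{-1}\Delta^{-1}U^Ty'$ tends uniformly to $\theta-\lambda_h(\tau_h(\theta),\theta)=\Phi_h(\theta)$, by (B4) and $U^T\bar YU=\mathrm{Id}$. This proves assertion 2. ∎

## Appendix D

*Proof of Theorem 2:* Choose $q\ge2$ with $2/(q+1)\le\delta/3$, and put $p_s=s/(q+1)$ for $s=1,\dots,q$. Write

$$\pi(u)=\prod_{s=1}^q(1-u/p_s)=1+\sum_{l=1}^q\pi_lu^l.$$

Let $m=1+dq$, with coordinates $\lambda_0$ and $\lambda_{\alpha,l}$ for $1\le\alpha\le d$ and $1\le l\le q$. We read $\lambda_{\alpha,0}$ as $\lambda_0$. For a small $c$, take the model

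$$(A(t)\lambda)_0=c\lambda_0,\qquad(A(t)\lambda)_{\alpha,l}=\lambda_{\alpha,l}-t_\alpha\lambda_{\alpha,l-1},\qquad H_\alpha(\lambda)=\lambda_0\Big(\lambda_0+\sum_l\pi_l\lambda_{\alpha,l}\Big).$$

We first construct inverse branches of the model map. For $\xi\in\mathcal B=[-3,3]^{dq}$, define $v_{\alpha,0}=1$ and $v_{\alpha,l}=t_\alpha v_{\alpha,l-1}+c\xi_{\alpha,l}$. Then $A(t)(1,v)=c(1,\xi)$. Moreover, $H_\alpha(1,v)$ equals $\pi(t_\alpha)$ plus $c$ times a fixed polynomial in $(t_\alpha,\xi)$.

The roots of $\pi$ are simple. So for small $c$ and each $\mathbf s\in\{1,\dots,q\}^d$, the equation $H(1,v)=0$ has a solution $t^{\mathbf s}(\xi)$, continuous on $\mathcal B$, with $t^{\mathbf s}_\alpha=p_{s_\alpha}+O(c)$. With $v$ evaluated at this solution, put

$$g_{\mathbf s}(\xi)=\frac{v-c^2\xi}{1-c^2}.$$

Its entries are $p_{s_\alpha}^l+O(c)$, so $|g_{\mathbf s}|\le2$. By construction, at $t=t^{\mathbf s}(\xi)$,

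$$(\mathrm{Id}-cA(t))(1,v)=(1-c^2)\,(1,g_{\mathbf s}(\xi)). \tag{D1}$$

Let $\Theta$ consist of all vectors $\theta=(-1)^{s_1}(1,g_{\mathbf s}(\xi))$. We check that it is admissible for small $c$. Condition b) holds by (D1), with $\tau(\theta)=t^{\mathbf s}(\xi)$.

For all $t\in Q$ we have $\lambda=\theta+O(c)$ and $\partial_{t_\alpha}\lambda=c(\partial_{t_\alpha}A)\theta+O(c^2)$. The Jacobian of $\Gamma$ is diagonal. Writing $p=p_{s_\alpha}$ and using $\pi(p)=0$, we find

$$\partial_{t_\alpha}\Gamma_\alpha=-c\sum_l\pi_lp^{l-1}+O(c^2)=c/p+O(c^2)>0.$$

This is a). For c), choose a polynomial $\sum_{l=0}^{q-1}\ell_lu^l$ with value $-(-1)^s$ at each $p_s$. Then $\sum_l\ell_l\lambda_{1,l}=-1+O(c)$.

Fix $c$ so small that all this holds and $|t_\alpha^{\mathbf s}-p_{s_\alpha}|\le\delta/3$. With $c_0=c^2/(1-c^2)$, equations (4) and (D1) give

$$\Phi\big((-1)^{s_1}(1,g_{\mathbf s}(\xi))\big)=(-1)^{s_1+1}c_0\,(1,\xi). \tag{D2}$$

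Apply Proposition 1 with tolerance $\min(\delta/3,\,c_0/10)$. This fixes the system.

Now let $z^0$ and the sequence $x^k=z(t^k)$ be given. Choose $\mathbf s^k$ with $s_1^k\equiv k\pmod2$ and $|p_{s^k_\alpha}-t_\alpha^k|\le\delta/3$ for all $\alpha$. Let $\mathcal U=\{b\in\mathcal R:|b-\bar y|\le r\}$, and take any positive $\varepsilon_0\le\min(r,r/(2C))$.

Consider an arbitrary sequence $(\xi^k,b^k)$ in $\mathcal B\times\mathcal U$. Recursively, apply one feedback step to

$$y^k=b^k+(-1)^k\varepsilon_kT(1,g_{\mathbf s^k}(\xi^k)),$$

and define $\varepsilon_{k+1}$, $\beta^k\in\mathcal R$ and $\omega^k$ by writing the result as

$$b^k+\beta^k+(-1)^{k+1}\varepsilon_{k+1}T(1,\xi^k+\omega^k). \tag{D3}$$

By (D2) and Proposition 1,

$$0<\varepsilon_{k+1}\le\varepsilon_k/2,\qquad|\omega^k|\le1,\qquad|\beta^k|\le C\varepsilon_02^{-k}.$$

Define a new sequence by

$$\tilde\xi^k=g_{\mathbf s^{k+1}}(\xi^{k+1})-\omega^k,\qquad\tilde b^k=\bar y-\sum_{j\ge k}\beta^j.$$

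This maps $(\mathcal B\times\mathcal U)^{\mathbb N}$ into itself. The map is continuous in the product topology, since each $\omega^k$ and $\beta^k$ depends continuously on finitely many terms and the series converges uniformly. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point.

At a fixed point, (D3) equals $y^{k+1}$ for every $k$. So $\{y^k\}$ is a true feedback sequence, and $|y^k-\bar y|=O(\varepsilon_02^{-k})$. The vectors of $\mathrm{LC}(k)$ lie within $\delta/3$ of $z(t^{\mathbf s^k}(\xi^k))$, which lies within $2\delta/3$ of $x^k$. Since $\varepsilon_0$ can be arbitrarily small, the proof is complete. ∎

*Proof of Theorem 3:* We may assume $\delta<1/4$. It is convenient to let $t$ range over $[-\delta/2,1+\delta/2]$. An increasing affine change of variable returns this interval to $[0,1]$ and preserves a)–c).

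Take $m=4$, $c=10^{-3}$, and

$$A(t)\lambda=\Big(\lambda_0,\ t\lambda_0,\ t\lambda_1,\ \frac{\lambda_1-c\lambda_0}{1-2c}\Big).$$

Let $\theta=\pm(1,\eta)$ with $\eta=(\alpha,\beta,\chi)$, and write $\lambda(t,\theta)=\lambda_0(1,u,p,w)$. Then $\lambda_0=\pm1/(1-c)$, and

$$u=(1-c)\alpha+ct,\qquad p=(1-c)\beta+ctu,\qquad(1-c)\chi=w-c\,\frac{u-c}{1-2c}.$$

The last relation expresses $\chi$ as an affine function of $(u,w)$ that does not involve $t$. Hence $H=\lambda_0^2\,\mathcal H$ is a quadratic form in $\lambda$, where

$$\mathcal H=(1-\chi)(u-1+c)+\chi(u-p-c+c^2)-(1-c)(1-2c)\chi(1-\chi).$$

The model map is $\Phi(\theta)=\mp\frac c{1-c}(1,f(\eta))$, where

$$f(\eta)=\Big(t,\ tu,\ \frac{u-c}{1-2c}\Big)\quad\text{at }t=\tau(\theta).$$

Consider $\eta^0=(1,c,0)$ and $\eta^1=(0,0,1)$. At $\eta^0$ we have $\mathcal H=ct$, with zero $t=0$. At $\eta^1$ we have $\mathcal H=ct-c^2t^2-c+c^2$, with zero $t=1$. Both functions have positive derivative on the whole interval, and $f$ exchanges $\eta^0$ and $\eta^1$. The functional $\lambda_0/2-\lambda_1$ is negative for all $t$, both at $\theta=(1,\eta^0)$ and at $\theta=-(1,\eta^1)$. So a)–c) hold at these two points, and hence near them.

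We next show that this two-cycle is attracting. At $\eta^0$ and $t=0$, the coefficient of $d\chi$ in $d\mathcal H$ vanishes, so $d\mathcal H=du$. Thus $d\mathcal H=0$ gives $du=0$ and

$$df=-\frac{1-c}{c}\,(1,\ 1-c,\ 0)\,d\alpha.$$

At $\eta^1$ and $t=1$, in the direction $d\eta=(1,1-c,0)$, we have

$$du=1-c+c\,dt,\qquad dp=(1-c)^2+c^2dt+c\,du,\qquad d\mathcal H=du-dp=c(1-2c)\,dt.$$

Hence $dt=0$, and the first component of $df$ vanishes. It follows that $f'(\eta^0)f'(\eta^1)f'(\eta^0)=0$. The derivative of $f\circ f$ at $\eta^0$ is therefore nilpotent.

Consequently there are small compact neighborhoods $\mathcal N_0$ of $\eta^0$ and $\mathcal N_1$ of $\eta^1$, each mapped by $f$ into the interior of the other. Choose them so that $\tau$ is within $\delta/4$ of $0$ and of $1$, respectively, and so that

$$\Theta=\{(1,\eta):\eta\in\mathcal N_0\}\cup\{-(1,\eta):\eta\in\mathcal N_1\}$$

is admissible.

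Apply Proposition 1 with a sufficiently small tolerance, at most $\delta/4$. After its zeroth coordinate is normalized to $\pm1$, the direction $\theta'$ then lies in the other part of $\Theta$, and the new value of $\varepsilon$ is at most half the old. With $\varepsilon_0=\min(r,r/(4C))$, let

$$\mathcal O=\{b+\varepsilon T(1,\eta):\ b\in\mathcal R,\ |b-\bar y|<r/2,\ 0<\varepsilon<\varepsilon_0,\ \eta\in\operatorname{int}\mathcal N_0\}.$$

This set is open and has $\bar y$ in its closure. Starting in it, $b$ moves by at most $2C\varepsilon_0\le r/2$ in total. So Proposition 1 applies at every restart, and it gives the geometric convergence of the data and the alternation of the cycles.

For Poisson data, $y^0\to\bar y$ in probability. Since $U^T\bar y=0$ and $U^T\bar YU=\mathrm{Id}$, the vector $\sqrt\nu\,U^Ty^0$ tends in distribution to a standard Gaussian. The lower limit of $\Pr(y^0\in\mathcal O)$ is therefore at least the Gaussian measure of the open cone $\{\varepsilon\Delta(1,\eta):\varepsilon>0,\ \eta\in\operatorname{int}\mathcal N_0\}$, which is positive. ∎
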